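# MATCHING WORST-CASE REGRET BOUNDS FOR SUBEXPONENTIAL TOKEN EXCHANGES IN LOAD-BALANCED TOP-k ROUTING

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Mixture-of-Experts (MoE) assignment can be audited by checking that no exchange among at most $r$ tokens lowers predictive cost while preserving expert loads. With $E$ experts and top-1 routing, $r=E$ proves optimality. We determine what this audit guarantees for top-$k$ routing when the cost of an expert set need not be additive. We assume exactly equal loads, costs in $[0,1]$ that add across tokens, availability of every $k$-expert set, and $2\le k\le E/2$. Up to absolute constants, the worst regret per token of an assignment that passes is $\min\{1,\sqrt{E\log(eE/r)/(kr)}\}$ for $r\le E$ and $E/(r\sqrt k)$ for $r\ge E$. The upper bound holds for all $r$, and the lower bound for all $r\le 2^{cE}$, where $c>0$ is absolute. For top-1, the answer is exactly $1/r$ when $r<E$. A second active expert therefore permits constant regret at exchange sizes linear in $E$, and regret of order $E/r$ persists to exponential sizes. Under the same assumptions, the worst total duality gap of expert prices is $\Theta(E/\sqrt k)$, compared with the Shapley–Folkman bound $O(E)$.

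## 1 Introduction

Compatibility optimal transport evaluates a routing decision by the downstream risk of the complete expert set it selects, subject to shared expert loads (Anonymous, 2027). At exact loads, a token cannot change its experts unless other tokens compensate. For top-1 routing, that paper characterizes batch optimality by the absence of improving cycles, and gives a three-token example that defeats pairwise checks (Appendix I.2). For top-$k$, it shows that expert costs can interact and gives a price certificate whose converse may fail (Propositions 5 and 6). If an audit finds no improving exchange among any $r$ tokens, how much regret can remain?

We answer this question up to constants at balanced loads, jointly in $E$, $k$, and $r\le2^{cE}$. The cycle characterization fails quantitatively at $k=2$. An assignment can survive every exchange among $E$ tokens and still lose a constant fraction of the cost range per token. Once $r\ge E$, activating further experts improves the guarantee by a factor of order $\sqrt k$.

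Two questions organize the proof. ***How can a large gain stay hidden?*** We construct reroutings that balance only in precise proportions. Every small integer approximation to those proportions overloads enough experts to cancel its gain. ***When must a small exchange reveal a gain?*** We round a short step toward the optimum, temporarily leaving a few tokens without experts, and then restore every load exactly.

**Contributions.** Under the assumptions in the abstract, we prove: **(1)** a lower bound on the regret left by $r$-token audits for $r\le2^{cE}$ (Sections 3 and 4); **(2)** a matching upper bound, obtained from a rounding theorem that controls both cost and the number of rerouted tokens (Section 5); and **(3)** an approximate converse to the price certificate, together with the sharp order of its duality gap (Section 5).

## 2 Related Work

**Certificates for balanced routing.** With additive scores, balanced routing is an assignment or flow problem, and expert biases characterize its optima (Lewis et al., 2021; Neitemeier et al., 2026). Anonymous (2027) replaces these scores by costs of complete actions. We use its finite-batch model and quantify what local optimality implies there.

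**Duality gaps and small coalitions.** Shapley–Folkman arguments bound the gap of a separable problem by the number of coupling constraints times the cost range (Aubin & Ekeland, 1976; Udell & Boyd, 2016). Duguet et al. (2025) give this bound for combinatorial markets. Here that approach yields a gap of $O(E)$ and exchange regret of $O(E/r)$. We improve both by $\sqrt k$ and show that the improvement is best possible. For divisible goods, stability against small coalitions is known to imply approximate equilibrium (Mas-Colell, 1979; Barman & Echenique, 2020). Our actions are indivisible, and our bounds are two-sided.

**Large primitive exchanges.** Indecomposable moves in integer programs can involve exponentially many blocks (Berstein & Onn, 2009). Such a move can make a local optimum suboptimal, but does not determine by how much. When costs are bounded and every action is available, a partial move can be repaired at bounded cost per token. Our lower bound must exclude all such repairs.

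**Discrepancy and sparse approximation.** Our upper bound uses partial coloring (Beck, 1981; Spencer, 1985), bitwise rounding (Lovász et al., 1986), and pairing to preserve cardinality constraints (Doerr, 2006). The closest quantitative result is that of Reis & Rothvoss (2022), who approximate a convex combination in $[-1,1]^E$ by $r$ points with $\ell_\infty$ error $O(\sqrt{\log(2E/r)/r})$ for $r\le E$. This is also our rate at $k=E/2$, where we additionally need exact loads and one action per token. The recent proof of the Komlós conjecture gives discrepancy $O(\sqrt k)$ for $k$-sparse vectors with bounded entries (Guo et al., 2026), the same scale as our load errors for $r\ge E$. Our proofs do not use that theorem.

## 3 Exchange Stability and Regret

**Batches and complete actions.** An action is any $k$-subset $a$ of $[E]$, with indicator vector $g(a)$. Token $t\in[n]$ has costs $C_{ta}\in[0,1]$. An assignment $\mathbf a=(a_t)$ has total cost $L(\mathbf a)=\sum_tC_{ta_t}$. It is *balanced* if every expert receives exactly $b=nk/E$ tokens, where $b$ is an integer. Let $L^\star$ be the least cost of a balanced assignment.

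A balanced assignment is *$r$-stable* if no balanced assignment differing on at most $r$ tokens has smaller cost. For integers $r\ge1$, define

$$
\mathcal R(E,k,r)=\sup\frac{L(\mathbf a)-L^\star}{n},
$$

where the supremum ranges over batch sizes, cost tables, and $r$-stable assignments. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide only absolute constants.

**The regret law.** Put

$$
w(s)=\begin{cases}\sqrt{(Es/k)\log(eE/s)},&0<s\le E,\\ E/\sqrt k,&s\ge E,\end{cases}
\qquad \psi(r)=\min\Big\{1,\frac{w(r)}r\Big\}. \tag{1}
$$

**Theorem 1 (Exchange regret law).** *There are absolute constants $c,K>0$ such that, for $2\le k\le E/2$,*

$$
\mathcal R(E,k,r)\le K\psi(r)\quad(r\ge1),\qquad
\mathcal R(E,k,r)\ge c\,\psi(r)\quad(1\le r\le2^{cE}).
$$

*The lower-bound instances have a number of tokens polynomial in $E$ and $r$, and satisfy $L^\star=0$.*

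The quantity $w(r)$ measures how many tokens may have to take arbitrary actions to balance about $r$ useful changes. Because $L^\star=0$, zero prices certify the optimum in our lower-bound instances. The audit thus fails even when there is no duality gap.

**The limits of the range.** Neither $k\ge2$ nor an upper limit on $r$ can be omitted from the lower bound.

**Proposition 1 (Top-1 and very large exchanges).** *We have $\mathcal R(E,1,r)=1/r$ for $r<E$ and $\mathcal R(E,1,r)=0$ for $r\ge E$. For every $k$, $\mathcal R(E,k,r)=0$ when $r\ge E(32k)^{E/2}$.*

The two vanishing statements are standard consequences of cycle and circuit decompositions (Appendix C). For fixed $k$, the range in Theorem 1 is optimal up to the constant in its exponent.

## 4 Gains Hidden from Small Exchanges

**Load equations with large residuals.** A top-2 rerouting to a disjoint pair changes the loads by a vector with two entries $+1$ and two entries $-1$. The next result gives reroutings that balance fractionally, although every small integer combination leaves a quantified imbalance. Write $z(J)=\sum_{j\in J}z_j$.

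**Theorem 2 (Robust load obstruction).** *There is an absolute integer $D$ with the following property. For integers $N\ge8$ and $N\le r\le2^N$, there are a matrix $V$ and a set $J$ of $N$ columns such that:*

1. *$V$ has at most $DN$ rows, each with at most $D$ nonzero entries. The nonzero entries of every column are $+1,+1,-1,-1$.*
2. *$Vx=0$ for some $x$ with entries in $[0,1]$, equal to $1$ on $J$, and with a common denominator at most $(16r/N)^2$.*
3. *Every nonnegative integer vector $z$ with $z(J)\le r$ satisfies*

$$
\|Vz\|_1\ge\frac{N}{Dr}\,z(J). \tag{2}
$$

Excluding exact solutions would give only $\|Vz\|_1\ge1$. Equation (2) gives order $N$ at $z(J)=r$, even for exponentially large $r$.

The construction repeatedly halves a token count. This produces many rounding errors unless the count has few signed binary digits. We therefore also halve a fixed multiple of the count, choosing the multiplier so that the two numbers cannot both have few digits. An expander prevents an exchange from concentrating on one part of the system. Sign matrices then transfer the obstruction to larger $k$ (Appendix A).

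**Realization as predictive loss.** Every cost table in our model is a log loss up to a common offset. Let experts output coordinate vectors, so that their sum is $g(a)$. Give the target class logit $0$. For each action $a'$, add a class with logit $\log\omega_{ta'}-\beta(k-g(a')^\top g(a))$. The loss equals $1+C_{ta}$ precisely when

$$
\sum_{a'}e^{-\beta(k-|a\cap a'|)}\omega_{ta'}=e^{1+C_{ta}}-1 .
$$

The coefficient matrix tends to the identity as $\beta\to\infty$, so a positive solution exists for large $\beta$. Thus the lower bound holds with a continuation loss that is convex in the interface output. This realization uses $\binom Ek+1$ classes.

## 5 Rounding and Expert Prices

**Rounding near an assignment.** A fractional assignment $x$ gives each token a distribution $(x_{ta})$ over actions. Cost and balance extend linearly. Its *moved mass* relative to $\mathbf a$ is $\sum_t(1-x_{ta_t})$. Let $L_{\rm LP}$ be the least balanced fractional cost.

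**Theorem 3 (Local rounding at exact loads).** *Let $2\le k\le E/2$ and let $\mathbf a$ be balanced. Suppose a balanced fractional assignment $x$ has moved mass at most $s$, where $s>0$. Then some balanced assignment $\mathbf a'$ differs from $\mathbf a$ on at most $2s$ tokens and satisfies $L(\mathbf a')\le L(x)+O(w(s))$.*

Applying this theorem to a short step toward the fractional optimum gives the upper bound in Theorem 1 (Appendix B). It also shows that stable assignments have approximate prices.

**Corollary 1 (Approximate converse and sharp gap).** *Let $2\le k\le E/2$. Every $r$-stable assignment admits prices $\alpha\in\mathbb R^E$ with*

$$
\frac1n\sum_t\Big[C_{ta_t}+\alpha^\top g(a_t)-\min_a\{C_{ta}+\alpha^\top g(a)\}\Big]\lesssim\psi(\min\{r,n\}). \tag{3}
$$

*Moreover, $L^\star-L_{\rm LP}\lesssim E/\sqrt k$ for every batch, and some batch of $2E$ tokens has $L^\star-L_{\rm LP}\ge E/(12\sqrt k)$.*

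**The role of equal loads.** The factor $\sqrt k$ is unavailable for arbitrary load targets. Take our top-2 instance on $E-k+2$ experts and add $k-2$ experts that every token must use. Its regret remains $\Omega(\min\{1,E/r\})$ for $r\le2^{cE/2}$.

## 6 Conclusion

At balanced loads with bounded complete-action costs, the worst regret left by an $r$-token audit has order $\psi(r)$ for $2\le k\le E/2$ and $r\le2^{cE}$. This fixes how far the top-1 cycle certificate extends to interacting experts in that range. The bounds are worst-case statements and do not estimate regret in trained models. The rate between $r=2^{cE}$ and the vanishing threshold of Proposition 1 remains open.

## Appendix

Appendix A proves the lower bound, Appendix B the upper bound, and Appendix C the remaining statements. All three use the following standard fact.

**Lemma 1 (Filling prescribed loads).** *If integers $0\le d_i\le m$ have sum $km$, there are $m$ actions that together use each expert $i$ exactly $d_i$ times.*

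*Proof.* List the experts with their multiplicities, keeping equal entries consecutive. Deal this list cyclically to $m$ tokens. Each receives $k$ distinct experts. □

## A Lower-Bound Proofs

### A.1 Two halving chains

The *residual* of a vector in a homogeneous linear system is the sum of the absolute values of the left-hand sides. For bits $\xi_1,\dots,\xi_\ell$, consider

$$
p_i-2p_{i+1}=0,\qquad q_i-q_{i+1}-\xi_{i+1}p_{i+1}=0,\qquad p'_i-2p'_{i+1}=0\qquad(0\le i<\ell). \tag{4}
$$

Here $q_\ell$ is the constant $0$, and $p'_0$ is the same variable as $q_0$. The exact solution with $p_0=1$ has entries in $[0,1]$ with common denominator $4^\ell$.

**Lemma 2 (Many rounding errors).** *For every $\ell\ge1$, the bits can be chosen so that every nonnegative integer vector with $p_0\le2^{\ell-1}$ has residual at least $\ell2^{-\ell}p_0/100$ in (4).*

*Proof.* Let $S$ consist of the integers in $[0,2^\ell)$ that are congruent modulo $2^\ell$ to $\sum_{i<\ell}2^if_i$ for some $f\in\mathbb Z^\ell$ with $\|f\|_1\le\ell/100$. Since $\sum_{j\in\mathbb Z}64^{-|j|}=65/63$,

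$$
|S|\le64^{\ell/100}(65/63)^\ell\le2^{\ell/8}.
$$

The number $\theta=\sum_i\xi_i2^{-i}$ ranges over $2^\ell$ values spaced $2^{-\ell}$ apart. Exclude a value if $|q-\theta p|\le\ell/100$ for some $p,q\in S$ with $p\ge2^{\ell/2}$. The number excluded is at most

$$
2^{\ell/4}\big(\ell2^{\ell/2}/50+1\big)<2^\ell .
$$

Choose a remaining value.

Suppose $2^{\ell/2}\le p_0\le2^{\ell-1}$ and the residual $\Delta$ is at most $\ell/100$. With $f_i=p_i-2p_{i+1}$, we have $p_0=\sum_{i<\ell}2^if_i+2^\ell p_\ell$, so $p_0\in S$. Also

$$
p_i-2^{-i}p_0=-\sum_{j<i}2^{j-i}f_j,\qquad\text{hence}\qquad\sum_{i=1}^\ell|p_i-2^{-i}p_0|\le\|f\|_1 .
$$

Summing the middle left-hand sides of (4) now gives $|q_0-\theta p_0|\le\Delta$. In particular $0\le q_0<2^\ell$, and the second halving chain shows that $q_0\in S$. This contradicts the choice of $\theta$. Thus $\Delta>\ell/100$ in this range.

If $0<p_0<2^{\ell/2}$, then $2^\ell$ does not divide $p_0$, so $\Delta\ge1\ge\ell2^{-\ell}p_0/100$. The case $p_0=0$ is trivial. □

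### A.2 From equations to top-2 reroutings

*Proof of Theorem 2.* We first construct a sparse integer system. Take a loopless multigraph on $[N]$, of absolutely bounded degree, in which each set $S$ of at most $N/2$ vertices has at least $|S|$ outgoing edges. It is obtained by repeating the edges of a bounded-degree expander (Hoory et al., 2006). Introduce variables $y_1,\dots,y_N$ and one equation $y_i-y_j=0$ per edge.

Let $\ell$ be the least integer with $2^\ell\ge8r/N$. Then $3\le\ell\le N$ and $2^\ell<16r/N$. For each $i\le\lfloor N/\ell\rfloor$, attach a copy of the system in Lemma 2 with $p_0=y_i$ and otherwise new variables. The combined system has $O(N)$ equations, and its rows and columns have bounded $\ell_1$ norm. It has an exact solution with entries in $[0,1]$, denominator $4^\ell$, and all $y_i=1$.

Consider a nonnegative integer vector with $\sum_iy_i\le r$ and residual $\Delta$. Let $\mu$ be a median of the $y_i$, so $\mu\le2r/N\le2^{\ell-2}$. Applying expansion to the level sets above and below $\mu$ shows that the edge residual is at least $\sum_i|y_i-\mu|$.

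Let $\Delta_i$ be the residual of copy $i$. Either $|y_i-\mu|\ge\mu/2$, or $\mu/2\le y_i\le2^{\ell-1}$ and Lemma 2 applies. In both cases,

$$
|y_i-\mu|+\Delta_i\ge\ell2^{-\ell}\mu/200 .
$$

There are at least $N/(2\ell)$ copies, so $\Delta\ge N\mu2^{-\ell}/400$. Therefore

$$
\sum_iy_i\le N\mu+\Delta\le401\cdot2^\ell\Delta\lesssim(r/N)\Delta. \tag{5}
$$

We next encode the equations by pairs of arcs forced to carry equal flow, as in Itai (1978). List every equation twice and expand it into terms with coefficient $\pm1$. Each variable now has at least two and at most $O(1)$ occurrences. Order its occurrences cyclically and designate one of them.

Create two rows $\iota^+,\iota^-$ for each equation $\iota$, and one row for each occurrence. Suppose occurrence $o$ has sign $\sigma$, lies in equation $\iota$, and has cyclic successor $o'$. Give it the column

$$
V_o=\sigma(\mathbf e_{\iota^+}-\mathbf e_{\iota^-})+\mathbf e_{o'}-\mathbf e_o ,
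$$

where $\mathbf e$ denotes a coordinate vector. Let $J$ consist of the designated occurrences of $y_1,\dots,y_N$. Property 1 holds by construction. Giving every occurrence its variable's value in the exact solution proves property 2.

For property 3, give each variable the value of $z$ at its designated occurrence. Any other occurrence differs from this value by at most the sum of $|(Vz)_o|$ around that variable's cycle. The entry $(Vz)_{\iota^+}$ evaluates equation $\iota$ using the separate occurrence values. Since the cycles have bounded length, the designated values have residual $O(\|Vz\|_1)$. Equation (5) proves (2) for a sufficiently large $D$. □

### A.3 From reroutings to a balanced batch

Partition the experts into $P=\lfloor E/(2k)\rfloor\ge E/(4k)$ *blocks*, each of size at least $2k$. For $y\in\mathbb R^E$, define

$$
\Phi(y)=\sum_{\text{blocks }B}\max_{i\in B}(y_i)_+ .
$$

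This function is monotone and subadditive, and $\Phi(g(a))$ counts the blocks that $a$ meets.

**Lemma 3 (Balanced realization).** *Let $(a_j,a'_j)$ be finitely many pairs of distinct actions, and put $v_j=g(a'_j)-g(a_j)$. Let $J$ be a set of $N$ indices, $D'\ge1$ an integer, and $\eta>0$. Assume:*

1. *Each $a_j$ meets at most $D'$ blocks, and each block meets at most $D'N/P$ of the $a_j$.*
2. *$\sum_jx_jv_j=0$ for some $x_j\in[0,1]$ with common denominator $Q_0$, where $x_j=1$ on $J$.*
3. *$\Phi(\sum_jz_jv_j)\ge\eta z(J)$ for every nonnegative integer $z$ with $z(J)\le r$.*

*Then a batch of $O(D'ENQ_0)$ tokens has $L^\star=0$ and an $r$-stable assignment with regret per token at least $\min\{1,\eta\}/(16D'^2)$.*

*Proof.* Put $Q=kPQ_0$ and $b=2QD'N/P$. Create $Qx_j$ tokens of type $j$, initially assigned to $a_j$. They give each expert load at most $b/2$.

In each block, the remaining loads lie in $[b/2,b]$. Their sum is divisible by $k$ and is at least $kb$. Lemma 1 fills them with tokens whose actions stay inside that block. The resulting assignment is balanced, with $n=bE/k\le8D'QN$.

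Set $\varepsilon=\min\{1,\eta\}/(2D')$. A token's initial action costs $\varepsilon$ if its type is in $J$, and $0$ otherwise. For type $j$, action $a'_j$ costs $0$. All other costs are $1$. Moving every typed token to $a'_j$ preserves loads and gives cost $0$. The initial regret per token is therefore $\varepsilon QN/n\ge\varepsilon/(8D')$.

Consider a balanced change of at most $r$ tokens. Let $z_j$ tokens of type $j$ move to $a'_j$, and let $W$ contain all other changed tokens. Load preservation implies that $\sum_jz_jv_j$ is coordinatewise at most the initial load of $W$. Hence $\eta z(J)\le D'|W|$. The cost changes by at least $(1-\varepsilon)|W|-\varepsilon z(J)\ge0$. □

To handle large $k$, we use a known property of sign matrices (see Litvak et al., 2005). The short proof uses the coordinate splitting of Montgomery-Smith (1990).

**Lemma 4 (Sign matrices).** *There is an absolute $K_1\ge2$ such that, for integers $1\le q\le m$ and $h\ge K_1^qm$, some $H\in\{\pm1\}^{h\times m}$ satisfies $\|Hf\|_\infty\ge\frac13\sqrt{q/m}\,\|f\|_1$ for all $f\in\mathbb R^m$.*

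*Proof.* Split the coordinates into $q$ parts of size at most $2m/q$, and let $\sigma$ be a uniform sign vector. On each part, the Paley–Zygmund inequality and symmetry show that $\sum_i\sigma_if_i$ is at least half that part's Euclidean norm with probability at least $3/32$. By independence and Cauchy–Schwarz,

$$
\Pr\big\{\sigma^\top f\ge\tfrac13\sqrt{q/m}\,\|f\|_1\big\}\ge\delta:=(3/32)^q .
$$

The $\varepsilon$-net theorem states that, for a family of VC dimension $d$ in a finite probability space, some $O(d\delta^{-1}\log(2/\delta))$ points meet every member of probability at least $\delta$ (Blumer et al., 1989). Apply it to halfspaces, with $d\le m+1$. Use these points as rows, repeating rows if necessary. □

*Proof of the lower bound in Theorem 1.* Fix an absolute $k_0$ such that $\lfloor k/(10D)\rfloor\ge8K_1$ for $k\ge k_0$.

If $r=1$, every balanced assignment is stable. Take $E$ tokens with $a_t=\{t,\dots,t+k-1\}$ modulo $E$. Let token $t$ have cost $0$ at $a_{t+1}$ and cost $1$ elsewhere. The regret is $1$.

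We may now assume $r\ge2$. By choosing $c$ small, the condition $r\le2^{cE}$ ensures $E\ge16Dk_0$. In each case below, we apply Theorem 2 with $r'=\max\{r,N\}$ and then Lemma 3 with $D'=5D^2$. The batch size is polynomial in $E$ and $r$ by those two statements.

**Bounded $k$.** Suppose $k<k_0$. Take $N=\lfloor P/D\rfloor\ge8$. Since $N\asymp E$, we have $r'\le2^N$ for small $c$. Assign each row of $V$ its own block and one expert in that block.

For column $j$, let $a_j$ contain the experts of its two negative rows, and $a'_j$ those of its two positive rows. Add to both the same $k-2$ experts, taken from one of the two negative blocks and not representing a row. Each $a_j$ meets two blocks, and each block meets at most $D\le2D^2N/P$ of them. Column sums vanish, so

$$
\Phi\Big(\sum_jz_jv_j\Big)=\tfrac12\|Vz\|_1 .
$$

Lemma 3 applies with $\eta=N/(2Dr')\gtrsim\min\{1,E/r\}\ge\psi(r)$.

**Large $k$.** Suppose $k\ge k_0$, and set

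$$
h=\Big\lfloor\frac k{10D}\Big\rfloor,\quad
m=\min\Big\{\max\{8,\lceil r/P\rceil\},\Big\lfloor\frac h{K_1}\Big\rfloor\Big\},\quad
q=\min\Big\{m,\Big\lfloor\log_{K_1}\frac hm\Big\rfloor\Big\},\quad N=Pm .
$$

If $r>N$, then $m=\lfloor h/K_1\rfloor\asymp k$ and $N\asymp E$. Thus $r'\le2^N$ in every case, for small $c$. Take $H$ from Lemma 4.

Each row of $V$ shares a nonzero column with at most $3D$ other rows. Color the rows with $4D$ colors so that rows of one color have disjoint supports. Split each color class into groups of size $m$, with at most one smaller group. There are at most $DP+4D\le5DP$ groups. Assign at most $5D$ groups to each block.

For each group $G$, reserve $2h$ experts in its block, labeled $(G,u,\pm1)$ for $u\in[h]$. At least $k$ experts per block remain unreserved. Identify the rows in $G$ with distinct columns of $H$.

Column $j$ of $V$ has its four nonzero entries in distinct groups. For each such entry $V_{ij}$, with $i\in G$, and each $u\in[h]$, put $(G,u,H_{ui}V_{ij})$ in $a'_j$ and $(G,u,-H_{ui}V_{ij})$ in $a_j$. Complete both actions with the same $k-4h$ unreserved experts from one of these blocks.

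Each $a_j$ meets at most four blocks, and each block meets at most $5D\cdot mD=5D^2N/P$ of them. The vector $\sum_jz_jv_j$ vanishes on unreserved experts and has entry $\pm\sum_{i\in G}H_{ui}(Vz)_i$ at $(G,u,\pm1)$. In particular, it is zero when $Vz=0$. Padding short groups with zeros gives

$$
\Phi\Big(\sum_jz_jv_j\Big)\ge\frac1{5D}\sum_G\|H(Vz)_G\|_\infty\ge\frac1{15D}\sqrt{\frac qm}\,\|Vz\|_1 .
$$

Lemma 3 therefore applies with $\eta\gtrsim\sqrt{q/m}\,N/r'$. It remains to check that $\eta\gtrsim\psi(r)$.

- If $r>N$, then $\eta\gtrsim E/(r\sqrt k)\ge\psi(r)$.
- If $r\le N$ and $m=8$, then $\eta\gtrsim1$.
- If $r\le N$ and $m>8$, then $m\le\lceil r/P\rceil\le8rk/E$. Since $w(s)/s$ is nonincreasing, $w(r)/r\lesssim\sqrt{\log(ek/m)/m}$. Also $h\asymp k$ and $h/m\ge K_1$, so $q\gtrsim\min\{m,\log(ek/m)\}$. Hence $\eta\gtrsim\sqrt{q/m}\gtrsim\psi(r)$. □

## B Upper-Bound Proofs

Throughout this appendix, $2\le k\le E/2$. Put $s_0=(E/k)\log(2k)\le E$. The function $w$ is nondecreasing, and $w(s)^2/s$ is nonincreasing. Also $w(s_0)\ge s_0/\sqrt2$, because $ek/\log(2k)\ge\sqrt{2k}$. It follows that

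$$
w(\lambda s)\le\sqrt\lambda\,w(s)\quad(\lambda\ge1),\qquad w(s)\ge\min\{s,s_0\}/\sqrt2. \tag{6}
$$

### B.1 Restoring exact loads

We temporarily allow the empty action, with $g(\varnothing)=0$ and cost $0$. Measure a load error by

$$
\Gamma(y)=\max_i(-y_i)_++\min_{\lambda\ge0}\Big\{\frac{\lambda E}k+\sum_i(y_i-\lambda)_+\Big\}.
$$

This function is subadditive, positively homogeneous, and at most $\|y\|_1$. We will use $(u)_+\le e^u$, together with the bound

$$
\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}\qquad\text{for binomial }Y. \tag{7}
$$

**Lemma 5 (Load repair).** *Suppose each $z_t$ is an action or is empty, with $n_0$ empty tokens. Put $y=\sum_tg(z_t)-b\mathbf1$. A balanced assignment can be obtained by changing $n_0+O(\Gamma(y)+s_0)$ tokens.*

*Proof.* It suffices to find a set $W$ containing the empty tokens such that, for every $i$,

$$
|\{t\in W:i\in z_t\}|\ge y_i,\qquad|\{t\in W:i\notin z_t\}|\ge-y_i. \tag{8}
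$$

The loads that $W$ must supply then lie in $[0,|W|]$ and sum to $k|W|$, so Lemma 1 applies.

Let $\lambda$ attain the minimum in $\Gamma(y)$, put $U=\max_i(-y_i)_+$, and set

$$
M=2(E/k)(\lambda+\log k)+4(U+\log E).
$$

Since $\log E\le\log k+E/k$, we have $M\lesssim\Gamma(y)+s_0$. If $M\ge n$, take all tokens. Otherwise sample each token independently with probability $M/n$.

If $y_i>0$, then $b+y_i$ tokens contain $i$. The sampled number has mean at least $2(\lambda+\log k)$. By (7), its expected shortfall in (8) is at most $(y_i-\lambda)_++1/k$.

If $y_i<0$, then $n-b-y_i\ge\max\{n/2,-y_i\}$ tokens omit $i$. The sampled number has mean at least $2(U+\log E)$, so its expected shortfall is at most $1/E$.

Remove each shortfall by adding suitable tokens individually, and add the empty tokens. The expected size is at most $n_0+M+\Gamma(y)+E/k+1$. □

### B.2 Partial coloring with dropped tokens

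The following is the classical entropy form of partial coloring (Beck, 1981; Spencer, 1985).

**Lemma 6 (Partial coloring).** *Let $u_1,\dots,u_M\in\mathbb R^m$, $\theta\ge1$, and $Me^{-\theta^2}\le m$. Some $\chi\in\{-1,0,1\}^m$ has at least $m/4$ nonzero entries and satisfies $|u_i^\top\chi|\le5\theta\|u_i\|_2$ for all $i$.*

*Proof.* Discard zero vectors. For uniform signs $\sigma$, let $Y_i$ be the nearest integer to $u_i^\top\sigma/(10\theta\|u_i\|_2)$. For $j\ne0$, Hoeffding's inequality gives

$$
p_j:=\Pr(Y_i=j)\le\exp\{-25\theta^2(2|j|-1)^2/2\}.
$$

The entropy of $Y_i$ is at most $\sum_{j\ne0}(\sqrt{p_j}+p_j)\le e^{-\theta^2}/10$. Hence at least $2^me^{-m/10}$ sign vectors share all values $Y_i$. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Two of these vectors therefore differ in more than $m/4$ coordinates. Take half their difference. □

Iterating this lemma can accumulate error at experts that occur in many undecided pairs. Dropping a few pairs at random frees capacity at those same experts.

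**Lemma 7 (Choosing or dropping pairs).** *Let $1\le m\le4E$, let $(A_j,B_j)_{j\le m}$ be pairs of subsets of $[E]$, and let $\phi_1,\phi_2,\phi_3\in[-1,1]^m$. For $\chi\in\{-1,0,1\}^m$, put $Z_j=A_j,\varnothing,B_j$ when $\chi_j=1,0,-1$, respectively, and*

$$
y=\sum_j\{2g(Z_j)-g(A_j)-g(B_j)\}.
$$

*One can choose $\chi$ so that its number of zeros, $\Gamma(y)$, and each $|\phi_l^\top\chi|$ are $O(w(m)+s_0)$.*

*Proof.* For $h\ge0$, define

$$
\mu_h=(3/4)^hm,\quad\theta_h=\sqrt{\log(12E/\mu_h)},\quad\omega_h=\theta_h\sqrt{E\mu_h/k},\quad\delta_h=\min\{1,\omega_h/\mu_h\}.
$$

Then $\theta_h\ge1$ and $\Omega:=\sum_h\omega_h\lesssim w(m)$.

Round $h$ begins with at most $\mu_h$ undecided pairs. Drop each independently with probability $\delta_h$, permanently setting $\chi_j=0$. If more than $\mu_{h+1}$ remain, apply Lemma 6 on those coordinates with $\theta=\theta_h$. Use the three vectors $\phi_l$ and the $E$ vectors $(g_i(A_j)-g_i(B_j))_j$. This is permitted because $(E+3)e^{-\theta_h^2}\le\mu_h/6$. Fix the nonzero signs. At most $\mu_{h+1}$ pairs remain undecided, so the process ends after finitely many rounds.

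Let $d_{hi}$ count the pairs undecided at the start of round $h$ whose union contains $i$. Let $Y_{hi}$ count those dropped in that round. If $\delta_h<1$, the round increases $y_i$ by at most

$$
5\theta_h\sqrt{d_{hi}}-Y_{hi}\le\frac{\delta_hd_{hi}}2-Y_{hi}+\frac{25\theta_h^2}{2\delta_h}
=\frac{\delta_hd_{hi}}2-Y_{hi}+\frac{25k}{2E}\omega_h .
$$

The final bound also holds when $\delta_h=1$, since no pair is then colored.

Put $X_i=\sum_h(\delta_hd_{hi}/2-Y_{hi})$. Applying (7) conditionally in each round gives $\mathbb Ee^{X_i}\le1$. For $\lambda=\log k+25k\Omega/(2E)$,

$$
\mathbb E\sum_i(y_i-\lambda)_+\le\sum_i\mathbb E(X_i-\log k)_+\le E/k .
$$

The total number $T$ of dropped pairs has mean at most $\Omega$. Choose an outcome with $T+\sum_i(y_i-\lambda)_+\le\Omega+E/k$. In every outcome, $-y_i\le2T+5\Omega$ and $|\phi_l^\top\chi|\le5\Omega$, because $\theta_h\sqrt{\mu_h}\le\omega_h$. Since $\lambda E/k\lesssim s_0+\Omega$, all the claimed bounds follow. □

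### B.3 Rounding a short step

*Proof of Theorem 3.* Let $K_2\ge2$ be a sufficiently large absolute constant. If $s\le K_2w(s)$, take $\mathbf a'=\mathbf a$, since $L(\mathbf a)\le L(x)+s$. Assume henceforth that $s>K_2w(s)$. By (6), $w(s)\ge s_0/\sqrt2\ge1$. The implied constants below do not depend on $K_2$.

Replace $x$ by a minimum-cost vertex of the polytope of balanced fractional assignments with moved mass at most $s$. It has at most $n+E+1$ positive entries. Thus at most $E+1$ tokens are fractional, with at most $2E+2$ positive entries among them. For these tokens, retain their supported actions and the empty action, giving at most $3E+3\le4E$ options.

Round the action masses down to multiples of $2^{-j_0}$ and place the remainders on empty actions. For large $j_0$, the resulting load error has $\ell_1$ norm at most $1$. The empty mass and the increase in moved mass are also at most $1$, and the cost does not increase.

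Process $j=j_0,j_0-1,\dots,1$. At stage $j$, all masses are multiples of $2^{-j}$. Each token has an even number of options whose masses are odd multiples. Pair these options within each token. As long as the moved mass is at most $2s$, the number $m$ of pairs satisfies

$$
m\le\min\{2E,\,2^{j+1}s\},
$$

since every pair contains an option other than $a_t$ with mass at least $2^{-j}$.

If $m>0$, apply Lemma 7. For the vectors $\phi_l$, use the within-pair differences of three quantities: cost, the indicator of differing from $a_t$, and the indicator of being empty. For each pair, remove mass $2^{-j}$ from both options and give mass $2^{1-j}$ to the chosen option, which may be empty. Masses stay nonnegative, sum to $1$ at each token, and become multiples of $2^{1-j}$.

A dropped pair changes each of the three totals by at most $2^{1-j}$. Hence the changes in cost, moved mass, and empty mass, as well as $\Gamma$ of the load change, are

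$$
O\big(2^{-j}\{w(2^{j+1}s)+s_0\}\big)=O\big(2^{-j/2}w(s)\big)
$$

by (6). These bounds sum to $O(w(s))$. For large $K_2$, induction therefore keeps the moved mass at most $2s$ throughout.

At the end, each token has a single option. The cost is at most $L(x)+O(w(s))$, and at most $s+O(w(s))$ tokens differ from $\mathbf a$. Both the number of empty tokens and $\Gamma$ of the load error are $O(w(s))$. Lemma 5 restores balance by changing $O(w(s))$ tokens, each at additional cost at most $1$. For large $K_2$, at most $2s$ tokens differ from $\mathbf a$. □

*Proof of the upper bound in Theorem 1.* Let $\mathbf a$ be $r$-stable and let $x^\star$ attain $L_{\rm LP}$. Put $s=\min\{r,n\}/2$. Apply Theorem 3 to the mixture $x=(1-s/n)\mathbf a+(s/n)x^\star$. Stability gives

$$
L(\mathbf a)\le L(\mathbf a')\le L(\mathbf a)-\frac sn\{L(\mathbf a)-L_{\rm LP}\}+O(w(s)).
$$

Together with the trivial bound $1$, this yields

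$$
\frac{L(\mathbf a)-L_{\rm LP}}n\lesssim\psi(\min\{r,n\}). \tag{9}
$$

For $r<n$, use $L^\star\ge L_{\rm LP}$. For $r\ge n$, stability already implies $L(\mathbf a)=L^\star$. □

## C Price Certificates and Endpoint Cases

*Proof of Corollary 1.* By linear programming duality, the minimum over $\alpha$ of the left side of (3) is $(L(\mathbf a)-L_{\rm LP})/n$. Equation (9) proves (3). Applying Theorem 3 to $x^\star$ with $s=n$ gives $L^\star-L_{\rm LP}\lesssim E/\sqrt k$.

For the lower bound, use the $P$ blocks of Appendix A.3 and set $b=2k$, so $n=2E$. Let $h>k/2$ be the largest power of two not exceeding $k$, and let $H$ be a Hadamard matrix of order $h$. In each block, choose experts $(u,\pm1)$ for $u\in[h]$, and a disjoint set $F$ of $k-h$ experts. Create $h$ tokens for this block. Token $j$ has the two zero-cost actions

$$
F\cup\{(u,\sigma H_{uj}):u\in[h]\},\qquad\sigma=\pm1 .
$$

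Mixing these equally gives load $h/2$ to each paired expert and load $h$ to each expert in $F$. The remaining loads in block $B$ are integers in $[k,2k]$ with sum $k(2|B|-h)$. Fill them using Lemma 1, giving each new token cost $0$ at its assigned action. All other costs are $1$. Thus $L_{\rm LP}=0$.

In any balanced assignment, let $W_B$ count the tokens created for $B$ that pay $1$. Replace their actions by zero-cost actions. For some $\sigma\in\{\pm1\}^h$, the tokens created for $B$ now put load $b\pm(H\sigma)_u/2$ on $(u,\pm1)$. Since $\|H\sigma\|_2=h$, one of these loads is at least $b+\sqrt h/2$. Before replacement it was at most $b$, so $W_B\ge\sqrt h/2$. Summing over blocks gives $L^\star\ge P\sqrt h/2\ge E/(12\sqrt k)$. □

*Proof of Proposition 1.* For $k=1$, the difference between an assignment and an optimum decomposes into simple expert cycles, each of length at most $E$. This proves the statement for $r\ge E$.

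For smaller $r$, a cycle of length at most $r$ has no positive gain. On a longer cycle, let $\bar c$ and $\bar c'$ be the mean old and new costs. Move $r-1$ consecutive tokens along the cycle and send the next token to the vacated expert. Averaging the stability inequality over starting points gives $r\bar c\le(r-1)\bar c'+1$. Hence $\bar c-\bar c'\le1/r$.

For equality, place one token at each expert. Give it cost $1/r$ there, cost $0$ at the cyclic successor, and cost $1$ elsewhere. Every nontrivial exchange of at most $r<E$ tokens uses an action of cost $1$, while the replaced actions cost at most $1$ in total. This assignment is stable and has regret $1/r$.

For general $k$, form a matrix whose columns are the distinct nonzero vectors $g(a')-g(a)$. It has at most $4^E$ columns, rank less than $E$, and column norms at most $\sqrt{2k}$. By Cramer's rule and Hadamard's inequality, its nonnegative kernel is generated by integer vectors of $\ell_1$ norm at most $E(2k)^{E/2}$.

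Consider an inclusion-minimal nonempty set of token changes that preserves loads. Its count vector is a nonnegative combination of at most $4^E$ generators. No coefficient exceeds $1$, since that generator would give a proper load-preserving subset. The set therefore has at most $4^EE(2k)^{E/2}=E(32k)^{E/2}$ tokens. Every improvement splits into minimal load-preserving sets, at least one of which lowers the cost. □
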